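# Secure Byzantine-Robust Aggregation: One Leaked Bit Is Worth One Update

Claude

*Autonomous unpublished manuscript*

## Abstract

Two servers that hold additive shares of model updates can filter out Byzantine workers without seeing the updates. We determine what this costs. Suppose that $n$ workers, a fraction $\alpha$ of them Byzantine, submit $d$-dimensional Gaussian updates with variance $\sigma^2$ per coordinate. If the servers exchange $C$ bits and may learn $L$ bits about the inputs before the aggregate is opened, then in high dimension the best squared error is, up to absolute constants,

$$\frac{\sigma^2 d}{\min\{\,n,\ (C/d+L)/\alpha\,\}},$$

once $C$ exceeds a constant multiple of the cost of plain averaging. The lower bound covers every aggregation rule, any number of rounds and unlimited preprocessing. Privacy alone or robustness alone costs a constant number of updates. Together they cost a constant number of bits per coordinate for every Byzantine worker.

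## 1 Introduction

Collaborative training asks two things of the servers that combine model updates. They should learn nothing about individual participants, and they should discard harmful updates. The first goal is met by secure aggregation [6], and the second by robust rules such as Krum [5].

He, Karimireddy and Jaggi [1] achieve both with two non-colluding servers. Workers upload additive shares. One server learns the pairwise distances and chooses aggregation weights, while the other learns only the aggregate. The workers do little, but the servers perform a secure inner product for every pair of workers and exchange $\Theta(n^2d)$ words. Their non-robust protocol exchanges only $d$ words.

Later systems shorten the distance computation by random projection [27, 28]. This suggests that a well-chosen rule, perhaps with a little leakage, could make the overhead disappear. Known lower bounds for secure computation [12, 14] do not exclude this. They concern prescribed functions, whereas a learning system can use any accurate estimate of the gradient.

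We show that the overhead cannot disappear. The obstacle is a requirement in [1] that looks minor: one server is not told which workers were rejected.

**Main contributions.** Let $f=\alpha n$ be the number of Byzantine workers.

- **Lower bound for every rule:** for $d\ge n$, no protocol is more accurate than an average of $O(1+(C/d+L)/\alpha)$ honest updates. Matching the accuracy of all $n$ workers requires $\Omega(fd)$ bits of communication or $\Omega(f)$ bits of leakage.
- **Matching protocols:** for $d\ge\max\{n,f^2\}$, two protocols attain the trade-off with no logarithmic loss. Workers behave exactly as in [1].
- **Other privacy models:** the lower bound extends to differentially private views and, under the usual notion of two-party privacy, to arbitrary encodings by the workers.

## 2 Problem setup, leakage, and robustness

There are $n$ workers, of which at most $f$ are Byzantine. We assume $1\le f\le n/4$ and put $\alpha=f/n$. Updates are fixed-point vectors in $\mathbb Z_q^d$ with $q=2^w$, and we represent residues by integers in $(-q/2,q/2]$. An honest worker holds

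$$x_i=\lfloor \mu+\sigma g_i\rceil \bmod q .$$

Here $\lfloor\cdot\rceil$ rounds each coordinate, the $g_i\sim\mathcal N(0,I_d)$ are independent, and the true gradient satisfies $\|\mu\|\le M$. We assume a fine grid and a wide range:

$$\sigma\ge\sqrt n,\qquad M\ge 20n^2\sigma\sqrt d,\qquad q>12nMd^2. \tag{1}$$

These conditions can be met with word length $w=O(\log(nd))$. We write $X$ for the matrix with rows $x_i$, and $K$ for sufficiently large absolute constants.

**Two-server setting.** As in [1], servers **S1** and **S2** receive uniformly random shares $X^{(1)}+X^{(2)}=X$. A dealer gives them arbitrarily correlated randomness $(R_1,R_2)$, independent of everything the workers do. This includes Beaver triples, public coins and private coins. The servers exchange a transcript $T$, in which the bits so far determine who speaks next and when to stop. Server $j$ has the view $V_j=(X^{(j)},R_j,T)$. Finally, **S1** computes the aggregate $z\in\mathbb R^d$ from its view.

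**Security model.** The servers follow the protocol and are computationally unbounded. The *leakage* to a server is the supremum of $I(X;V_j)$, in bits, over all distributions of $X$. Zero leakage is perfect privacy.

A protocol has an *additive opening* if, in its last step, **S2** sends its share of a vector in $\mathbb Z_q^d$ that determines $z$. For such protocols we measure the leakage to **S1** just before that step. Algorithms 1 and 2 of [1] have an additive opening and zero leakage to **S1**.

**Byzantine robustness model.** The Byzantine workers may choose their messages with knowledge of $\mu$ and of all honest updates. A protocol has *error* $\rho$ if $\Pr(\|z-\mu\|\le\rho)\ge0.9$ for every $\mu$ and every attack. Let $\rho^*(C,L)$ be the infimum of the error over protocols that always exchange at most $C$ bits and leak at most $L$ bits to **S2**.

**Secure evaluation.** We use the one-time truth tables of Ishai et al. [16], recalled in Appendix B.

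**Lemma 1 (Secure evaluation).** *Let $F$ be a function of two $\ell$-bit strings, one held by each server, with values in a finite abelian group. The servers can obtain additive shares of its value by sending $\ell$ bits each. The law of each server's view does not depend on the other server's string.*

## 3 Secure aggregation protocols: paying in leakage or in communication

Assume $d\ge n$. Both protocols begin with bucketing [17]. Put

$$s=\lfloor 1/(4\alpha)\rfloor,\qquad k_{\max}=\lfloor n/s\rfloor,\qquad k_0=\min\{k_{\max},3600\}.$$

Then $s\ge1/(8\alpha)$, $4f\le k_{\max}\le8f$ and $sk_{\max}\ge n/2$. Fix $k$ with $k_0\le k\le k_{\max}$. A public random permutation defines $k$ disjoint buckets of $s$ workers. Let $u_b\in(-q/2,q/2]^d$ represent the sum of bucket $b$. The servers compute shares of $u_b$ locally.

For vectors $y_1,\dots,y_k$ and a set $\mathcal S$ of indices, let $\bar y_{\mathcal S}$ be their mean over $\mathcal S$. The *spread* of $\mathcal S$ is the operator norm of the matrix with rows $y_b-\bar y_{\mathcal S}$, $b\in\mathcal S$. The rule **Select** returns a set of size $k'=k-\lfloor k/3\rfloor$ with the smallest spread. This is the SMEA rule of Allouah et al. [2].

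### 3.1 Aggregation with public selection

The first protocol selects buckets from short sketches and announces the result. The final sum is then a local operation.

> **Algorithm 1.** A public matrix $\Pi$ has $r=Kk$ rows and $d$ columns. Its entries are independent, and each is the difference of two independent fair bits.
>
> 1. The servers locally compute shares of $p_b=\Pi u_b \bmod q$ for $b\le k$.
> 2. Using Lemma 1, they discard the buckets with $\|p_b\|_\infty>2nMd$ and find a set $\mathcal S$ of $k'$ remaining buckets whose sketches have the smallest spread. They use a default set if too few remain.
> 3. They open $\mathcal S$ by exchanging $k$-bit shares.
> 4. **S2** sends its share of $\sum_{b\in\mathcal S}u_b$, and **S1** outputs the sum divided by $k's$.

### 3.2 Aggregation with hidden selection

The second protocol feeds all $k$ buckets into the secure evaluation. It first compresses each one to a constant number of bits per coordinate, using linear hashing in the manner of Körner and Marton [19].

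> **Algorithm 2.** Let $\eta$ be the power of two in $[\sigma\sqrt s,2\sigma\sqrt s)$, and let $q'=q/\eta$. A public matrix $H$ is uniform in $\mathbb Z_{q'}^{r\times d}$, where $r=\lceil 2(8d+\log_2(100k))/\log_2q'\rceil$.
>
> 1. Each server divides its share of each $u_b$ by $\eta$. It rounds every coordinate to a neighboring integer, independently and without bias, and multiplies the result by $H$ modulo $q'$. The sum of the two servers' results is the *hash* of bucket $b$.
> 2. The servers apply Lemma 1 to their shares of all hashes and of $u_1,\dots,u_{k_0}$. The evaluated function is as follows.
>    - Let $c$ be the mean of the vectors that **Select** chooses from $u_1,\dots,u_{k_0}$.
>    - For $b\le k$, let $y_b$ be the lexicographically first integer point within distance $34\sqrt d$ of $c/\eta$ for which $Hy_b$ equals the hash of bucket $b$. Put $y_b=0$ if there is none.
>    - With $\mathcal S=\mathbf{Select}(y_1,\dots,y_k)$, return $z=\lfloor\eta\bar y_{\mathcal S}/s\rceil \bmod q$.
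> 3. **S2** sends its share of $z$ to **S1**.

### 3.3 Salient features

**Unchanged workers.** Each worker sends one additive share to each server and keeps no state.

**No distances revealed.** Algorithm 1 reveals one bit per bucket. Algorithm 2 reveals nothing to either server before the opening.

**Computation.** The protocols serve to locate the communication limit. The dealer's tables are exponentially large, and we make no claim of computational efficiency.

## 4 Theoretical guarantees

The proofs of Theorems 1–3 are in Appendix A.

### 4.1 Accuracy and privacy

Both protocols rely on the following standard property of sets with small spread.

**Lemma 2 (Selection).** *Suppose that, for some vector $m$ and some set $\mathcal S^*$ of size $k'$, the matrix with rows $y_b-m$, $b\in\mathcal S^*$, has operator norm at most $\Delta$. Then $\mathcal S^*$ has spread at most $\Delta$. Moreover, every $\mathcal S$ of size $k'$ and spread at most $3\Delta$ satisfies $\|\bar y_{\mathcal S}-m\|\le7\Delta/\sqrt k$.*

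*Proof.* Centering multiplies the matrix by an orthogonal projection, which gives the first claim. The set $\mathcal I=\mathcal S\cap\mathcal S^*$ has at least $k/3$ elements. Averaging the rows in $\mathcal I$ gives $\|\bar y_{\mathcal I}-\bar y_{\mathcal S}\|\le3\Delta/\sqrt{|\mathcal I|}$ and $\|\bar y_{\mathcal I}-m\|\le\Delta/\sqrt{|\mathcal I|}$. Finally, $4\sqrt3<7$. ∎

**Theorem 1 (Protocols).** *For $d\ge n$, both algorithms have error $O(\sigma\sqrt{d/(sk)})$. Algorithm 1 exchanges $O((k^2+d)w)$ bits and leaks at most $k$ bits to each server. Algorithm 2 exchanges $O(kd+dw)$ bits and has zero leakage to each server.*

### 4.2 Lower bound

Our main result holds for all $n$ and $d$. It restricts neither what **S1** learns nor how much **S1** sends.

**Theorem 2 (Lower bound).** *Consider any protocol in which **S2** sends at most $C$ bits and the leakage to **S2** is at most $L$. Put*

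$$N=\min\Big\{n,\ 1+\frac{C+(n+d)L}{\alpha d}\Big\}.$$

*There are a gradient $\mu$ with $\|\mu\|\le M$ and an attack such that*

$$\Pr\Big(\|z-\mu\|>\frac{\sigma}{50}\sqrt{d/N}\Big)>\frac12 .$$

*In this attack, each Byzantine worker $i$ behaves exactly like an honest worker for some fixed gradient $\mu_i$ with $\|\mu_i\|\le M$.*

The attackers therefore look like participants with atypical data, and validating each input separately does not help.

For a protocol with an additive opening, we may reverse the last message and exchange the names of the servers. The theorem then holds with $L$ equal to the leakage to **S1** and $C$ equal to the total communication. In particular, it applies with $L=0$ to every such protocol that protects **S1**'s view as [1] does, whatever is revealed to **S2**.

The proof studies the posterior mean $\hat G$ of the noise matrix $(g_i)_i$, given the information of **S1** and all the workers' means. An accurate output forces the rows of $\hat G$ to have a large average in the direction of $z-\mu$. The Byzantine rows have almost no such average. However, $\hat G$ can also be computed from the view of **S2** together with data that are independent of who is Byzantine. When $L$ is small, the Byzantine rows are therefore nearly a random sample of all rows. A random sample can miss the average only if $\hat G$ is large, and $\mathbb E\|\hat G\|_F^2=O(C)$.

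**Corollary 1 (Optimal trade-off).** *If $d\ge\max\{n,f^2\}$ and $C\ge Kdw$, then for every $L\ge0$,*

$$\rho^*(C,L)^2=\Theta\left(\frac{\sigma^2d}{\min\{n,\ (C/d+L)/\alpha\}}\right).$$

*The upper bound is attained with leakage at most $L$ to each server. When $L\le C/d$, the condition $d\ge f^2$ is unnecessary.*

*Proof.* Since $C\ge d\ge n$, we have $N\le2\min\{n,(C/d+L)/\alpha\}$ in Theorem 2. This gives the lower bound.

If $L\le C/d$, run Algorithm 2 with $k=\min\{k_{\max},\lfloor c_1C/d\rfloor\}$ for a small absolute constant $c_1$. Otherwise run Algorithm 1 with $k=\min\{k_{\max},\lfloor L\rfloor\}$, which costs $O(dw)$ bits because $k^2\le64f^2\le64d$. For large $K$, both choices satisfy $k\ge k_0$ and respect the budgets. In both cases $sk=\Omega(\min\{n,(C/d+L)/\alpha\})$, so Theorem 1 gives the upper bound. ∎

### 4.3 Relaxing to differential privacy

One might replace perfect privacy by differential privacy. For small $\varepsilon$, this does not lower the order of communication needed for full accuracy.

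**Theorem 3 (Differentially private views).** *Let $d\ge n$. Suppose that **S2** sends at most $C$ bits and that its view is $\varepsilon$-differentially private under replacement of one worker's input. Then the conclusion of Theorem 2 holds with $N=\min\{n,\ 1+C/(\alpha d)+6\varepsilon^2n\}$.*

## 5 Analysis of overhead

The table shows the traffic between the servers needed for squared error $O(\sigma^2d/n)$, when $d\ge\max\{n,f^2\}$ and $f\to\infty$.

| Requirement | Bits | Source |
|---|---|---|
| Zero leakage, no Byzantine workers | $dw$ suffice | [1, Algorithm 1] |
| Robust, leakage $8f$ | $O(dw)$ | Algorithm 1 |
| Robust, leakage $o(f)$ | $\Omega(fd)$ | Theorem 2 |
| Robust, zero leakage | $O(fd+dw)$ | Algorithm 2 |

The robust protocol of [1] uses $\Theta(n^2dw)$ bits as written. Masking each update only once, with matrix triples [21], reduces this to $O(ndw)$. For a constant Byzantine fraction, Theorem 2 shows that no change of rule can save more than a further factor $O(w)$ while achieving full accuracy and keeping the same privacy against **S1**. These bounds concern the link between the servers, and they are consistent with the factor-two uplink overhead reported in [1].

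## 6 Literature review

**Secure and robust aggregation.** Prio [13] validates inputs individually. So does TAPAS [18], which uses lattice assumptions to make one server's cost independent of the dimension. So et al. [23] evaluate a distance-based rule with one server and interacting workers. Robust rules have been applied to securely computed group sums [25, 26] and to random projections on two servers [27, 28]. Our protocols combine these ideas with [2, 16, 17, 19] and with the wrap-around test of [4]. Their ingredients are known, and their role is to show that the lower bound is tight.

**Lower bounds for secure computation.** The closest work is by Damgård, Larsen and Nielsen [14]. They exhibit functions for which statistical privacy increases communication even with preprocessing. The underlying principle is that messages from a server that does not know the question must answer many questions at once. It goes back to single-server private information retrieval [12], whose leaky version is studied in [20]. These results fix the function to be computed. Theorem 2 allows any approximate estimator and gives its error in terms of communication, leakage and the Byzantine fraction. We know of no earlier bound of this kind.

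**Estimation under constraints.** The cost of communication from workers is well understood for Gaussian means [3, 8], and it has been studied under secure aggregation [11]. Allouah et al. [2] prove a trade-off between robustness, accuracy and differential privacy, where privacy is obtained by adding noise. Here the output need not be noisy, and the loss comes from the link between the servers. Our proof uses the van Trees method [15], a Gaussian information bound as in [3], and the change of measure used for selection bias in [22]. The new steps are Lemma 3(c) and its use to treat the Byzantine workers as a random sample.

## 7 Conclusion

In two-server robust aggregation, one bit of leakage and $d$ bits of communication buy the same accuracy: each is worth about $1/\alpha$ workers. Our results concern information-theoretic privacy. We have not determined the optimal error for $d<n$, or for $d<f^2$ when $L>C/d$. Encodings other than additive sharing are covered only under the stronger leakage measure of Appendix C.

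# Appendix

## A Proofs

### A.1 Standard facts

In the proofs, mutual information and divergence are in nats, while $C$ and $L$ remain in bits. We write $\gamma$ for the standard Gaussian measure.

**(F1) Change of measure** [7, Chapters 4 and 5]. For probability measures $\nu$ and $\pi$,
$$\mathbb E_\nu F\le \mathrm{KL}(\nu\|\pi)+\ln\mathbb E_\pi e^F.$$
If $F$ is 1-Lipschitz, then $\mathbb E_\nu F\le\mathbb E_\gamma F+\sqrt{2\,\mathrm{KL}(\nu\|\gamma)}$.

**(F2) Bousquet's inequality** [7, Theorem 12.5]. Let $Z=\sup_\theta\sum_t\xi_{t,\theta}$, where the processes $(\xi_{t,\theta})_\theta$ are i.i.d., separable, centered and bounded in absolute value by 1. Then
$$\ln\mathbb E e^{Z-\mathbb EZ}\le(e-2)\Big(2\,\mathbb EZ+\sup_\theta\sum_t\mathbb E\xi_{t,\theta}^2\Big).$$

**(F3) Symmetrization and contraction** [7, Chapter 11]. Let $a_t$ be i.i.d. random vectors, let $\epsilon_t$ be independent random signs, and let $\psi$ be 1-Lipschitz with $\psi(0)=0$. Then
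$$\mathbb E\sup_{\|\theta\|\le1}\sum_t\big(\mathbb E\psi(\langle\theta,a_t\rangle)-\psi(\langle\theta,a_t\rangle)\big)\le2\,\mathbb E\Big\|\sum_t\epsilon_ta_t\Big\|.$$

**(F4) Gaussian matrices** [24, Section 7.3]. A standard Gaussian $n\times d$ matrix satisfies $\mathbb E\|G\|_{\rm op}\le\sqrt n+\sqrt d$. Since the norm is 1-Lipschitz, its variance is at most 1, and it exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.

**(F5) Bounded random matrices** [24, Theorems 4.4.5 and 4.6.1]. Let $k\le d$. A $k\times d$ matrix with independent centered entries in $[-2,2]$ has operator norm at most $K\sqrt d$ with probability at least $0.99$. For a fixed subspace of dimension at most $k$, the matrix $\Pi$ of Algorithm 1 satisfies
$$\tfrac12\|y\|\le\sqrt{2/r}\,\|\Pi y\|\le\tfrac32\|y\|$$
on the whole subspace with probability at least $0.99$.

### A.2 Proof of Theorem 2

**The hard distribution.** Put $\lambda=n\sigma$ and draw the following independently:

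- a gradient $\mu\sim\mathcal N(0,\lambda^2I_d)$;
- a standard Gaussian $n\times d$ matrix $G$ with rows $g_i$;
- indices $J=(J_1,\dots,J_f)$, i.i.d. uniform on $[n]$;
- offsets $h=(h_1,\dots,h_n)$, i.i.d. on $\mathbb Z^d$ with $\Pr(h_i=a)\propto e^{-\|a\|^2/(2\lambda^2)}$.

The Byzantine workers are those that occur in $J$. Let $X^\circ(\mu,G)$ have rows $\lfloor\mu+\sigma g_i\rceil$. Let $D$ have row $h_i$ when worker $i$ is Byzantine, and row zero otherwise. The input is
$$X=X^\circ(\mu,G)+D \bmod q,$$
and all workers share it correctly. Thus a Byzantine worker acts honestly for the gradient $\mu_i=\mu+h_i$.

Fix $\rho>0$ and define

$$\phi(y)=\frac{y}{\sqrt{\rho^2+\|y\|^2}},\qquad v=\phi(z-\mu),\qquad \Gamma=\mathbb E\sum_{i=1}^n\langle v,g_i\rangle .$$

Note that $\|v\|\le1$.

**Step 1: accuracy forces $\Gamma$ to be large.** Let $W$ have rows $\mu+\sigma g_i$. Given $W$, the output $z$ is independent of $\mu$. The conditional law of $\mu$ given $W$ is Gaussian, and the gradient of its log-density is $\sigma^{-1}\sum_ig_i-\lambda^{-2}\mu$. Both $\phi$ and its derivative are bounded, so integration by parts in $\mu$ gives

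$$\sigma\,\mathbb E\,(\operatorname{div}\phi)(z-\mu)=\Gamma-\frac{\sigma}{\lambda^2}\mathbb E\langle v,\mu\rangle\le\Gamma+\sqrt d .$$

The function
$$\operatorname{div}\phi(y)=\frac{d\rho^2+(d-1)\|y\|^2}{(\rho^2+\|y\|^2)^{3/2}}$$
is positive everywhere and is at least $d/(3\rho)$ when $\|y\|\le\rho$. Hence

$$\Pr(\|z-\mu\|\le\rho)\le\frac{3\rho}{\sigma d}\,(\Gamma+\sqrt d). \tag{2}$$

**Step 2: the posterior mean of the noise.** Put
$$O_0=(\mu,J,h,X^{(1)},R_1,R_2),\qquad O=(O_0,T),\qquad \hat G=\mathbb E[G\mid O],$$
and let $\hat g_i$ be the rows of $\hat G$. Since $v$ is a function of $O$, we have $\Gamma=\mathbb E\sum_i\langle v,\hat g_i\rangle$.

**Lemma 3.** *Under the hard distribution:*

*(a)* $\mathbb E\|\hat G\|_F^2\le2C\ln2$;

*(b)* $\mathbb E\|\hat G\|_{\rm op}^2\le2(n+d)+1$;

*(c)* $I(J;\hat G)\le I(J;V_2\mid\mu,G)\le L\ln2$;

*(d)* $I(g_{J_t};v)\le2d/n^2$ *for every $t\le f$.*

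*Proof.* (a) The share $X^{(1)}$ is uniform and independent of $(\mu,G,J,h,R_1,R_2)$. Therefore $G$ is independent of $O_0$. Given $O_0$, the protocol tree branches only at bits sent by **S2**, so $T$ takes at most $2^C$ values. Thus $I(G;O)\le C\ln2$. Applying (F1) to linear functions gives $\|\hat G\|_F^2\le2\,\mathrm{KL}(\mathrm{Law}(G\mid O)\|\gamma)$. Now take expectations.

(b) This follows from Jensen's inequality and (F4).

(c) Let $\mathcal A(R_2,T)$ be the set of share matrices with which **S2**, using $R_2$ and receiving **S1**'s part of $T$, would send its own part of $T$. Working modulo $q$, put $Y=X^{(1)}-D$. This matrix is determined by $O_0$, and

$$X^{(2)}=X^\circ(\mu,G)-Y. \tag{3}$$

A transcript occurs exactly when it is consistent with each server separately. Consistency with **S1** depends only on $O_0$ and the transcript. Since $G$ is independent of $O_0$, its law given $O$ is $\gamma$ conditioned on the set

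$$\{G':\ X^\circ(\mu,G')-Y\in\mathcal A(R_2,T)\}.$$

So $\hat G$ is a fixed function of $(\mu,Y,R_2,T)$. By (3), we also have $Y=X^\circ(\mu,G)-X^{(2)}$. Hence $\hat G$ is a fixed function of $(\mu,G,V_2)$.

The indices $J$ are independent of $(\mu,G)$, and $V_2$ depends on $(J,\mu,G)$ only through $X$. Therefore

$$I(J;\hat G)\le I(J;V_2\mid\mu,G)\le I(J,\mu,G;V_2)\le I(X;V_2)\le L\ln2 .$$

(d) Write $g=g_{J_t}$ and $\tilde x=\lfloor\mu+\sigma g\rceil+h_{J_t}$. The vector $v$ is a function of $\tilde x$, $\mu$ and

$$U=\big(J,\ (g_i,h_i)_{i\ne J_t},\ X^{(2)},R_1,R_2\big).$$

The variables $g$, $h_{J_t}$, $\mu$ and $U$ are mutually independent, so $I(g;v)\le I(g;\tilde x\mid\mu)$.

Because $h_i$ has mean zero, the divergence between the laws of $h_i+a$ and $h_i+a'$ equals $\|a-a'\|^2/(2\lambda^2)$ for all $a,a'\in\mathbb Z^d$. Using the law of $h_i+\lfloor\mu\rceil$ as a reference, we get

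$$I(g;\tilde x\mid\mu)\le\frac{\mathbb E\|\lfloor\mu+\sigma g\rceil-\lfloor\mu\rceil\|^2}{2\lambda^2}\le\frac{(\sigma+1)^2d}{2\lambda^2}\le\frac{2d}{n^2}. \qquad ∎$$

**Step 3: the Byzantine rows contribute little.** Fix $\tau>0$, and let $\psi$ clip a real number to $[-\tau,\tau]$. We use the inequality $(y-\tau)_+\le y^2/(4\tau)$.

For fixed $v$, the function $g\mapsto\max\{\langle v,g\rangle,-\tau\}$ is convex and 1-Lipschitz. It equals $\langle v,g\rangle+(-\langle v,g\rangle-\tau)_+$, so its mean under $\gamma$ is at most $1/(4\tau)$. Apply Jensen's inequality given $O$, which determines $v$ and $J_t$. Then apply (F1) given $v$, followed by Lemma 3(d). This yields

$$\mathbb E\,\psi(\langle v,\hat g_{J_t}\rangle)\le\mathbb E\max\{\langle v,g_{J_t}\rangle,-\tau\}\le\frac1{4\tau}+\frac{2\sqrt d}{n}. \tag{4}$$

**Step 4: the Byzantine rows are representative.** Define

$$Z=\sup_{\|\theta\|\le1}\Big[\alpha\sum_{i=1}^n\psi(\langle\theta,\hat g_i\rangle)-\sum_{t=1}^f\psi(\langle\theta,\hat g_{J_t}\rangle)\Big].$$

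First fix the matrix $\hat G$, and let $\mathbb E_0$ denote expectation over fresh uniform indices $J$. Then $Z$ is the supremum of a sum of $f$ i.i.d. centered terms, each bounded by $2\tau$ in absolute value. For every $\theta$, their variances add up to at most $\alpha\|\hat G\|_{\rm op}^2$. By (F3) and Cauchy–Schwarz, $\mathbb E_0Z\le2\sqrt\alpha\,\|\hat G\|_F$. Applying (F2) to $Z/(2\tau)$ gives

$$2\tau\ln\mathbb E_0e^{Z/(2\tau)}\le(2e-3)\,\mathbb E_0Z+\frac{(e-2)\alpha\|\hat G\|_{\rm op}^2}{2\tau}\le5\sqrt\alpha\,\|\hat G\|_F+\frac{\alpha\|\hat G\|_{\rm op}^2}{2\tau}.$$

Now use (F1) to pass from the uniform law to the true law of $J$ given $\hat G$, and average over $\hat G$. We obtain

$$\mathbb EZ\le5\sqrt\alpha\,\mathbb E\|\hat G\|_F+\frac{\alpha\,\mathbb E\|\hat G\|_{\rm op}^2}{2\tau}+2\tau\,I(J;\hat G). \tag{5}$$

**Step 5: conclusion.** Every real $y$ satisfies $y\le\psi(y)+y^2/(4\tau)$. Taking $\theta=v$ in the definition of $Z$ therefore gives

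$$\Gamma\le\frac{\mathbb E\|\hat G\|_{\rm op}^2}{4\tau}+\frac1\alpha\Big(\mathbb EZ+\sum_{t=1}^f\mathbb E\,\psi(\langle v,\hat g_{J_t}\rangle)\Big).$$

Insert (4), (5) and Lemma 3, and use $3\,\mathbb E\|\hat G\|_{\rm op}^2+n\le8(n+d)$. The result is

$$\Gamma\le6\sqrt{C/\alpha}+\frac{2(n+d)}\tau+\frac{2\tau L}\alpha+2\sqrt d .$$

Taking the infimum over $\tau$ and applying Cauchy–Schwarz,

$$\Gamma+\sqrt d\le6\sqrt{\frac C\alpha}+4\sqrt{\frac{(n+d)L}\alpha}+3\sqrt d\le8\sqrt{d+\frac{C+(n+d)L}\alpha}.$$

We also have $\Gamma\le\mathbb E\|\sum_ig_i\|\le\sqrt{nd}$. Together these bounds give $\Gamma+\sqrt d\le8\sqrt{dN}$. With $\rho=\frac\sigma{50}\sqrt{d/N}$, inequality (2) becomes
$$\Pr(\|z-\mu\|\le\rho)\le0.48 .$$

It remains to restrict the means to the allowed range. Each coordinate of $h_i$ has variance at most $\lambda^2$ [10]. Hence
$$\mathbb E\Big(\|\mu\|^2+\sum_i\|\mu+h_i\|^2\Big)\le3n\lambda^2d\le M^2/100$$
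by (1). With probability at least $0.99$, the vectors $\mu$ and $\mu+h_i$ therefore all have norm at most $M$. Conditioned on this event, the success probability is at most $0.48/0.99<1/2$. Some fixed value of $(\mu,J,h)$ in the event has success probability below $1/2$, which proves the theorem. ∎

### A.3 Proof of Theorem 3

Leakage entered the preceding proof only through $I(J;V_2\mid\mu,G)$. Since the $J_t$ are independent of each other and of $(\mu,G,h)$,

$$I(J;V_2\mid\mu,G)\le\sum_{t=1}^f I\big(J_t;V_2\mid (J_{t'})_{t'\ne t},\mu,G,h\big).$$

With the conditioning fixed, changing $J_t$ changes at most two rows of $X$. Two laws whose likelihood ratio lies in $[e^{-2\varepsilon},e^{2\varepsilon}]$ have divergence at most $2\varepsilon^2$ [9]. So the sum is at most $2\varepsilon^2f\le3\varepsilon^2f\ln2$. The proof of Theorem 2 now applies with $L=3\varepsilon^2f$, and $(n+d)L/(\alpha d)\le6\varepsilon^2n$. ∎

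### A.4 Proof of Theorem 1

**A common good event.** Draw honest noise for all $n$ workers, and let $\Xi$ have rows $\lfloor\mu+\sigma g_i\rceil-\mu$. By (F4), (1) and $d\ge n\ge4$, except with probability $e^{-9/2}$,
$$\|\Xi\|_{\rm op}\le\sigma(2\sqrt d+3)+\tfrac12\sqrt{nd}\le4\sigma\sqrt d .$$

Call a bucket *clean* if it contains no Byzantine worker. If $k=k_{\max}$, at most $f\le k/4$ buckets are unclean. Otherwise $k\ge3600$, and the number of Byzantine workers in the $k$ buckets is hypergeometric with mean and variance at most $k/4$. By Chebyshev's inequality, it exceeds $k/3$ with probability at most $36/k\le0.01$. The same argument applies to the first $k_0$ buckets.

We assume the bound on $\Xi$ and both bucket counts from now on. They fail with total probability below $0.04$.

The integer sum of a clean bucket has entries at most $2nM<q/2$ in absolute value, so it equals $u_b$. The buckets are disjoint. Hence the matrix with rows $u_b-s\mu$, over clean $b$, has operator norm at most
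$$\sqrt s\,\|\Xi\|_{\rm op}\le\Delta:=4\sigma\sqrt{sd}.$$

**Accuracy of Algorithm 1.** We first exclude wrap-around, following [4]. Call bucket $b$ *wide* if $\|u_b\|_\infty>q/(3d)$. If $b$ is not wide, then $p_b=\Pi u_b$ over the integers. Clean buckets are not wide and are not discarded.

Suppose $b$ is wide, and choose a coordinate $j$ with $|u_{bj}|>q/(3d)$. In any row of $\Pi$, flipping one of the bits that define entry $j$ changes the corresponding coordinate of $\Pi u_b$ by $\pm u_{bj}$. At most one of the two resulting values lies within $q/(6d)$ of $q\mathbb Z$. Since $2nMd<q/(6d)$, the bucket survives with probability at most $2^{-r}$. So all wide buckets are discarded, except with probability $k2^{-r}\le0.01$.

Next apply (F5) to the span of $u_1,\dots,u_k$. The spread of a set $\mathcal S$ equals
$$\max_{\|a\|=1}\Big\|\sum_{b\in\mathcal S}a_b(u_b-\bar u_{\mathcal S})\Big\|,$$
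so the scaled sketch multiplies every spread by a factor in $[\frac12,\frac32]$. The selected set therefore has true spread at most $3\Delta$. Lemma 2 gives
$$\|\bar u_{\mathcal S}/s-\mu\|\le28\sigma\sqrt{d/(sk)} .$$
In particular, $\sum_{b\in\mathcal S}u_b$ has entries at most $2nM$ in absolute value, and it is opened without wrap-around. The total failure probability is below $0.1$.

**Accuracy of Algorithm 2.** Because $\eta$ divides $q$, the two rounded shares of bucket $b$ add up, modulo $q'$, to an integer vector
$$\tilde u_b=u_b/\eta+\zeta_b .$$
Given the shares and the buckets, the entries of the $\zeta_b$ are independent, centered and in $[-2,2]$. The hash of bucket $b$ is $H\tilde u_b$.

Lemma 2 gives $\|c-s\mu\|\le7\Delta$. Every clean bucket therefore satisfies
$$\|\tilde u_b-c/\eta\|\le8\Delta/\eta+2\sqrt d\le34\sqrt d .$$
By comparing volumes, a ball of this radius contains at most $(34.5\sqrt{2\pi e})^d<2^{8d}$ integer points.

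Two distinct integer points of the ball differ by a vector $y$ with $0<\|y\|_\infty\le68\sqrt d\le\sqrt{q'}$, where the last inequality follows from (1). Each coordinate of $Hy$ is then uniform on a subgroup of $\mathbb Z_{q'}$ of size at least $\sqrt{q'}$. So $\Pr(Hy=0)\le(q')^{-r/2}$. The matrix $H$ is independent of $c$ and of the $\tilde u_b$. By a union bound, $y_b=\tilde u_b$ for all clean $b$, except with probability $k2^{8d}(q')^{-r/2}\le0.01$.

By (F5), except with probability $0.01$, the matrix with rows $\tilde u_b-s\mu/\eta$ over clean $b$ has operator norm at most $(4+K)\sqrt d$. Lemma 2 and $\eta<2\sigma\sqrt s$ give
$$\|\eta\bar y_{\mathcal S}/s-\mu\|\le14(4+K)\,\sigma\sqrt{d/(sk)} .$$
The final rounding adds at most $\sqrt d/2\le\sigma\sqrt{d/(sk)}$. Every $\eta y_b/s$ has norm at most $\|c\|/s+68\sigma\sqrt d\le2M$, so the output does not wrap around. The total failure probability is again below $0.1$.

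**Communication.** In Algorithm 1, each server's input to Lemma 1 has $krw=O(k^2w)$ bits. Steps 3 and 4 cost $2k+dw$ bits.

In Algorithm 2, each input has $k_0dw+kr\log_2q'$ bits. This is $O(dw+kd)$, because $r\log_2q'=O(d+w)$ and $k\le d$. The opening costs $dw$ bits.

**Leakage.** A server's own shares and the public coins are jointly independent of $X$. By Lemma 1, its view remains independent of $X$ through the secure evaluation. In Algorithm 2, it receives nothing more before the opening. In Algorithm 1, it receives only $k$ further bits. The opening message is a function of **S2**'s view, so it adds nothing to that view. ∎

## B Notes on security

We recall the construction of [16] that proves Lemma 1. The dealer draws uniform masks $r_1,r_2\in\{0,1\}^\ell$ and additively shares the table
$$(a',b')\mapsto F(a'\oplus r_1,\ b'\oplus r_2).$$
Server $j$ receives $r_j$ and one share of the table. On inputs $a$ and $b$, the servers exchange $a\oplus r_1$ and $b\oplus r_2$, and each reads its table at that position. The two entries add up to $F(a,b)$. A server's mask, its table and the message it receives are independent and uniform, whatever the other input is.

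## C Other encodings

Workers could upload more than additive shares, for instance shares of nonlinear features or their own multiplication triples. Suppose worker $i$ encodes $x_i$ as a random pair $(B_i,A_i)$ from finite sets, independently of the other workers. It sends $B_i$ to **S1** and $A_i$ to **S2**. We require only that neither the law of $A_i$ nor the law of $B_i$ depends on $x_i$.

Let $L'$ be the supremum of $I(B;V_2)$, in bits, over all fixed values of $A$ and all distributions of $B$. Pairs that are not valid encodings are included. Thus $L'=0$ is the usual requirement that **S2** learn nothing about **S1**'s input in a two-party computation.

**Theorem 4 (Arbitrary encodings).** *For any such encoding, the error bound of Theorem 2 holds with $L'$ in place of $L$. In the attack, each Byzantine worker sends its honest message to **S2** and a fixed message to **S1**.*

*Proof.* Draw $\mu$, $G$ and $J$ as before. Let $(B^\circ,A)$ encode $X^\circ(\mu,G)$, and obtain $B$ from $B^\circ$ by replacing the Byzantine entries with fixed messages. Put $O_0=(\mu,J,B^\circ,R_1,R_2)$ and $O=(O_0,T)$. Step 1 is unchanged, and $v$ is still a function of $O$. It suffices to recover the four bounds of Lemma 3.

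Parts (a) and (b) hold as before, because $G$ is independent of $O_0$, and $O_0$ determines the input of **S1**.

For (c), the density of $G$ given $O$ with respect to $\gamma$, evaluated at $G'$, is proportional to
$$\Pr\big(A\in\mathcal A\mid X^\circ(\mu,G'),\,B^\circ\big).$$
Here $\mathcal A=\mathcal A(R_2,T)$ is held fixed and the probability is over the encoding. So $\hat G$ is a function of $(\mu,B^\circ,R_2,T)$. Since $J$ is independent of $(\mu,A,B^\circ)$,
$$I(J;\hat G)\le I(J;V_2\mid\mu,A,B^\circ)\le I(B;V_2\mid\mu,A,B^\circ)\le L'\ln2 .$$

For (d), the noise $g_{J_t}$ could affect the protocol only through $A_{J_t}$, whose law does not depend on that worker's input. Hence $I(g_{J_t};v)=0$.

Steps 3–5 now apply, with the offsets omitted. ∎
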